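# How Fast Can the Stepsize Decay? A Sharp Threshold for Incremental Methods in Robust Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental methods with stepsize $\rho^k\mu_0$ in epoch $k$ converge linearly on sharp weakly convex problems when $\rho$ is close to one. We ask how small $\rho$ can be. For robust matrix sensing with $m$ Gaussian measurements and $d\ll m$ degrees of freedom, we prove that the cyclic proximal point and prox-linear methods have a sharp threshold of order $d/m$, and we compute its leading constant. Above the threshold, every run started near the ground truth converges at rate $\rho$. Below it, every such run stalls. The cyclic subgradient method also tolerates a decay factor of order $d/m$, but needs a strictly larger constant. Full subgradient steps and random reshuffling need $\rho$ bounded away from zero, and sampling with replacement fails for every $\rho<1$.

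## 1. Introduction

This paper studies the stepsize rule that Li, Zhu, So and Lee [9] analyzed for incremental methods on sharp weakly convex sums. We work with the problem used in their experiments.

**Robust Matrix Sensing.** An unknown $U^\star\in\mathbb R^{n\times r}$ of rank $r$ is observed through $y_i=\langle A_i,U^\star U^{\star T}\rangle+s_i^\star$ for $i=1,\dots,m$. Index $i$ is an *outlier* if $s^\star_i\ne0$ and an *inlier* otherwise. One seeks the set $\mathcal X=\{U^\star R: R^TR=I_r\}$ by solving

$$\min_{U\in\mathbb R^{n\times r}}\ \frac1m\sum_{i=1}^m f_i(U),\qquad f_i=|\ell_i|,\qquad \ell_i(U)=\langle A_i,UU^T\rangle-y_i. \tag{1}$$

### 1.1. The Algorithms

Epoch $k$ starts at $U_{k,0}=U_k$, visits $i=1,\dots,m$ in order, and returns $U_{k+1}=U_{k,m}$. Its stepsize is $\mu_k=\rho^k\mu_0$. Throughout, $\|\cdot\|$ is the Frobenius norm.

**Incremental subgradient method** (with the convention $\operatorname{sign}0=1$):
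$$U_{k,i}=U_{k,i-1}-\mu_k\operatorname{sign}(\ell_i(U_{k,i-1}))\,\nabla\ell_i(U_{k,i-1}).$$

**Incremental proximal point method:**
$$U_{k,i}\in\operatorname*{argmin}_U\ |\ell_i(U)|+\tfrac1{2\mu_k}\|U-U_{k,i-1}\|^2.$$

**Incremental prox-linear method:** the same update, with $\ell_i$ replaced by its linearization at $U_{k,i-1}$.

We call the last two the *proximal methods*.

### 1.2. Prior Arts

Goffin [6] related the admissible decay factors of the full subgradient method to a condition number. Davis et al. [3] extended geometric decay to sharp weakly convex functions, and Li et al. [10] applied it to (1). These guarantees keep $\rho$ bounded away from zero, however large $m$ is.

The closest work is [9, Theorem 2]. It proves local linear convergence of the three incremental methods for an $\alpha$-sharp sum of $L$-Lipschitz weakly convex components. Its hypotheses force $\rho^2\ge1-\alpha^2/(5L^2)$, which for well-conditioned Gaussian instances of (1) means $\rho\ge1-O(1/(nr))$. In the experiments of [9], the decay factor is tuned separately for each algorithm.

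Stochastic methods with geometric decay are analyzed in [2, 7, 8], using a fresh random sample at every step. A cyclic method reuses the same data in the same order forever, so these analyses do not apply to it. This leaves open what the tuning in [9] is searching for:

> *What is the smallest decay factor for which an incremental method still converges, and does it depend on the method?*

We determine it to leading order for the proximal methods, and up to a constant for the subgradient method. To our knowledge, no earlier result allows a decay factor tending to zero for these methods or gives a matching lower bound.

Two ingredients come from elsewhere. Lemma 3 tracks quadratic statistics, as in high-dimensional analyses of one-pass SGD such as [1]. Lemma 4 uses the coupling of iterated random contractions [4]. We make the resulting description uniform over the starting point of an epoch, so that it survives unlimited reuse of the data.

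## 2. Main Convergence Results

### 2.1. Preliminaries

Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $U^\star$. By rescaling, we take $\sigma_r=1$. Put $d=nr-r(r-1)/2$.

**Assumption 1.** *The numbers $p\in(0,1)$ and $\kappa\geq1$ are fixed, and $\sigma_1\le\kappa$. The $A_i$ have independent standard Gaussian entries. The vector $s^\star$ is independent of the $A_i$, and each index is an outlier independently with probability $p$. Finally, $n\to\infty$, $m/d\to\infty$ and $m\le e^d$. The rank $r\le n$ is arbitrary.*

"With high probability" (w.h.p.) means with probability tending to one. Unless stated otherwise, positive constants $c,C$, with or without subscripts, depend only on $p$ and $\kappa$.

**Effective Dimension.** The normal space of $\mathcal X$ at $U^\star$ is $\mathcal H=\{Z:U^{\star T}Z\text{ is symmetric}\}$, of dimension $d$. The gradient $\nabla\ell_i(U^\star)=(A_i+A_i^T)U^\star$ is a centered Gaussian vector in $\mathcal H$ with covariance operator
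$$\Sigma Z=2(ZU^{\star T}U^\star+U^\star Z^TU^\star).$$
In the singular bases of $U^\star$, one reads off the eigenvalues of $\Sigma$. They are $2\sigma_j^2$, each with multiplicity $n-r$, and $2(\sigma_i^2+\sigma_j^2)$ for $i\le j$. All lie in $[2,4\kappa^2]$. Define
$$D=\operatorname{tr}\Sigma,\qquad d_{\rm eff}=\sqrt D\int_0^\infty\sqrt{\operatorname{tr}(\Sigma e^{-2t\Sigma})}\,dt .$$
We have $d\le d_{\rm eff}\le2\kappa^2d$, the first inequality by Cauchy–Schwarz. If $r/n\to0$ and $\sigma_1\to1$, as for a rescaled tall Gaussian $U^\star$, then $d_{\rm eff}\sim nr$.

**The Thresholds.** Let $G\sim\mathcal N(0,1)$. Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. Let $\theta_p>0$ be the unique solution of
$$(1-p)\,\mathbb E\,\psi(\theta_pG)=p .$$
With $\beta=(1-p)\sqrt{2/\pi}$, set
$$\rho_{\rm prox}=\frac{\theta_p}{\beta}\cdot\frac{d_{\rm eff}}m,\qquad \rho_{\rm sub}=\frac1{2\beta^2}\cdot\frac{d_{\rm eff}}m .$$
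Since $\psi(t)>2|t|-1$ for $|t|<1$, we have $\theta_p<1/(2\beta)$. Hence $\rho_{\rm prox}<\rho_{\rm sub}$.

**Local Runs.** A run is *local* if
$$\mu_0\le\bar\mu\qquad\text{and}\qquad\operatorname{dist}(U_0,\mathcal X)\le c_0m\mu_0 .$$
Here $c_0$ is a sufficiently small constant, and $\bar\mu>0$ is sufficiently small in terms of the data and $\rho$. The point $U_0$ may depend on the data. A run *stalls* if $\liminf_k\operatorname{dist}(U_k,\mathcal X)>0$.

### 2.2. A Sharp Threshold for the Proximal Methods

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1)$. W.h.p., the following statements hold for both proximal methods and all $\rho\in(0,1)$.*

*(a) If $\rho\ge(1+\varepsilon)\rho_{\rm prox}$, every local run satisfies*
$$c\,d\mu_0\rho^k\le\operatorname{dist}(U_{k+1},\mathcal X)\le C\,d\mu_0\rho^k\qquad\text{for all }k\ge0 .$$

*(b) If $\rho\le(1-\varepsilon)\rho_{\rm prox}$, every local run stalls.*

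Thus each epoch can divide the error by a factor of order $m/d$. The proof explains the formula. In a suitable norm, epoch $k$ ends at distance about $\theta_pd_{\rm eff}\mu_k$ from $\mathcal X$, and the next epoch can cover a distance of about $\beta m\mu_{k+1}$. The threshold equates the two.

### 2.3. Comparison with Other Methods

**Theorem 2.** *In the setting of Theorem 1, w.h.p. the following statements hold for the incremental subgradient method and all $\rho\in(0,1)$.*

*(a) If $\rho\ge C_0d/m$, every local run satisfies $\operatorname{dist}(U_{k+1},\mathcal X)\le Cd\mu_0\rho^k$ for all $k\geq0$.*

*(b) If $\rho\le(1-\varepsilon)\rho_{\rm sub}$, every local run started at $U_0=U^\star$ stalls.*

The three methods share one guarantee in [9], but these theorems separate them. For $p=0.3$, the coefficients of $d_{\rm eff}/m$ in $\rho_{\rm prox}$ and $\rho_{\rm sub}$ are about $1.20$ and $1.60$. As $p\to0$, their ratio behaves like $\sqrt{8p/\pi}$, so the advantage of the proximal methods is unbounded.

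**Theorem 3.** *Under Assumption 1, there is $\rho_0=\rho_0(p,\kappa)>0$ such that w.h.p. the following statements hold.*

*(a) For $\rho\le\rho_0$, every local run of the full subgradient method $U_{k+1}=U_k-\mu_k\sum_i\operatorname{sign}(\ell_i(U_k))\nabla\ell_i(U_k)$ with $U_0\notin\mathcal X$ stalls.*

*(b) Run any of the three incremental methods with a fresh uniform permutation in each epoch. If $\rho\le\rho_0$, then for all $U_0,\mu_0$, the event $\operatorname{dist}(U_k,\mathcal X)\to0$ has probability zero.*

*(c) If each epoch instead uses $m$ independent uniform indices, the conclusion of (b) holds for every $\rho<1$.*

These results have limits. The neighborhood is not quantified, the constant for the incremental subgradient method is only bracketed, and fixed ratios such as $m=5nr$ in [9] are not covered. Parts (b) and (c) of Theorem 3 rest on rare events and concern infinite runs.

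## 3. Proofs

### 3.1. The Tangent Dynamics

Put $a_i=\operatorname{sign}(-s_i^\star)\nabla\ell_i(U^\star)$. By symmetry, the $a_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $s^\star$. Define $h_i(z)=|\langle a_i,z\rangle|$ for inliers and $h_i(z)=\langle a_i,z\rangle$ for outliers.

A *tangent trajectory* is a sequence $z_i=z_{i-1}-t_ia_i$ in $\mathcal H$. For outliers, $t_i=1$. For inliers, $t_i$ is a subgradient of $|\cdot|$ at $\langle a_i,z_{i-1}\rangle$ (the *subgradient rule*) or at $\langle a_i,z_i\rangle$ (the *proximal rule*).

The proximal rule applies the proximal map of the convex function $h_i$, so it is nonexpansive. On inliers it reads
$$t_i=\operatorname{clip}\big(\langle a_i,z_{i-1}\rangle/\|a_i\|^2\big),$$
where clip is the projection onto $[-1,1]$.

For $U$ near $\mathcal X$, let $U^\star R$ be the nearest point of $\mathcal X$ and put $\Delta(U)=UR^T-U^\star$. Then $\Delta(U)\in\mathcal H$ and $\|\Delta(U)\|=\operatorname{dist}(U,\mathcal X)$. The matrix $R$ is the polar factor of $U^{\star T}U$. Hence $\Delta$ is smooth near $\mathcal X$, and $\Delta(U^\star+Z)=Z$ for small $Z\in\mathcal H$.

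**Lemma 1.** *Fix the data. Let $U'$ result from one epoch with stepsize $\mu$, started at $U$, with the components visited in any order.*

*(i) Fix $M$. If $\mu$ is small enough and $\|\Delta(U)\|\le M\mu$, then some tangent trajectory, with the same order and the corresponding rule, starts within distance $1$ of $\Delta(U)/\mu$ and ends within distance $1$ of $\Delta(U')/\mu$.*

*(ii) Suppose $\|\sum_it_ia_i\|\le C_1m$ for all $t\in[-1,1]^m$. If $\mu$ and $\operatorname{dist}(U,\mathcal X)$ are small enough, then $\|U'-U\|\le2C_1m\mu$.*

**Proof.** The methods commute with right multiplication by orthogonal matrices, so assume $U=U^\star+\Delta(U)$. Label the components in the order visited. By the optimality conditions, the inner iterates $V_0=U,\dots,V_m=U'$ satisfy
$$V_i=V_{i-1}-\mu\,t_i\operatorname{sign}(-s_i^\star)(A_i+A_i^T)\widetilde V_i,\qquad\widetilde V_i\in\{V_{i-1},V_i\}.$$
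Here $t_i\operatorname{sign}(-s_i^\star)$ is a subgradient of $|\cdot|$ at the residual used by the method: $\ell_i(V_{i-1})$, $\ell_i(V_i)$, or the linearized residual at $V_i$. It follows that $V_i-U=O(\mu)$ and
$$U'-U=-\mu\sum_it_ia_i+\mu\,O(\mu+\|\Delta(U)\|),$$
with data-dependent constants. This proves (ii).

Suppose (i) fails along a sequence $\mu\to0$. Pass to a subsequence on which the order is fixed and $\Delta(U)/\mu$ and all $t_i$ converge. Then $(V_i-U^\star)/\mu\to z_i$, where $z_i=z_{i-1}-t_ia_i\in\mathcal H$.

An outlier's residual tends to $-s_i^\star\neq0$, so its $t_i$ is eventually $1$. An inlier's residual divided by $\mu$ tends to $\langle a_i,z_{i-1}\rangle$ or $\langle a_i,z_i\rangle$, according to the method. Since $\partial|\cdot|$ has closed graph, $(z_i)$ is a tangent trajectory. Also $\Delta(U')/\mu\to z_m$, a contradiction. ∎

### 3.2. How Far an Epoch Travels

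Write $\|z\|_\Sigma^2=\langle z,\Sigma z\rangle$, so that $\mathbb Eh_i(z)=\beta\|z\|_\Sigma$. We measure distance with the norm
$$N(z)=\int_0^\infty\|e^{-t\Sigma}z\|_\Sigma\,dt,\qquad c\|z\|\le N(z)\le C\|z\| .$$
It is the time that the gradient flow of $\|\cdot\|_\Sigma$ takes to reach zero from $z$.

**Lemma 2.** *For each $\eta\in(0,\beta)$ there is $K=K(\eta,p,\kappa)$ such that w.h.p., for all $0\le j\le k\le m$, every tangent trajectory $z_j,\dots,z_k$ of either rule satisfies*
$$N(z_j)-(\beta+\eta)(k-j)-Kd\ \le\ N(z_k)\ \le\ \big(N(z_j)-(\beta-\eta)(k-j)\big)_++Kd .$$
*The hypothesis of Lemma 1(ii) also holds w.h.p. Both assertions remain true for $p=0$.*

**Proof.** Fix a large integer $B$. Split the indices into consecutive blocks $I$ of lengths $b\in[Bd,2Bd]$. We claim that each block satisfies the following bounds with probability at least $1-Ce^{-4d}$, for all $y\in\mathcal H$ and $t\in[-1,1]^I$, with $C$ independent of $B$:
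$$\Big|\frac1b\sum_{i\in I}h_i(y)-\beta\|y\|_\Sigma\Big|\le CB^{-1/2}\|y\|_\Sigma, \tag{2}$$
$$\Big\|\sum_{i\in I}t_ia_i\Big\|\le Cb,\qquad\sum_{i\in I}\|a_i\|^2\le Cb^2, \tag{3}$$
$$\sum_{i\in I}\Big|\Big\langle a_i,\sum_{l\in I,\,l<i}t_la_l\Big\rangle\Big|\le Cb^2. \tag{4}$$

The centered process in (2) has increments of sub-Gaussian norm at most $Cb^{-1/2}\|y-y'\|$. Dudley's tail bound [11, §8.1] therefore bounds it by $C\sqrt{d/b}$ on the unit ball. The matrix with rows $a_i$, $i\in I$, has operator norm at most $C\sqrt b$ [11, §4.4], which gives (3).

The supremum of the left side of (4) is the maximum of $\sum_{l<i}t'_it_l\langle a_i,a_l\rangle$ over the $4^b$ pairs of sign vectors $t,t'$. Each such sum is a centered Gaussian quadratic form. Its matrix has operator norm at most $Cb$ and Frobenius norm at most $Cb\sqrt d$. By the Hanson–Wright inequality [11, §6.2], it exceeds $xb^2$ with probability at most $2\exp(-c\min\{x^2b^2/d,\,xb\})$. A large constant $x$ and a union bound give (4).

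As $m\le e^d$, w.h.p. all blocks satisfy (2)–(4). Summing (3) over the blocks gives the hypothesis of Lemma 1(ii).

Now let a trajectory enter a block at a point $z$ with $\|z\|\ge Bb$. It leaves at $z-bg$, where $g=b^{-1}\sum_It_ia_i$. We have $t_i\langle a_i,y\rangle\le h_i(y)$ for every $y$, with equality at some $\tilde z_i\in\{z_{i-1},z_i\}$. In particular,
$$t_i\langle a_i,z\rangle\ge h_i(z)-2|\langle a_i,\tilde z_i-z\rangle| .$$
Put $v=\Sigma^{1/2}z/\|z\|_\Sigma$, a unit vector. Summing these inequalities and using (2)–(4) gives
$$\|\Sigma^{-1/2}g\|\le\beta+CB^{-1/2},\qquad\langle\Sigma^{-1/2}g,v\rangle\ge\beta-CB^{-1/2}.$$
Hence $\|\Sigma^{-1/2}g-\beta v\|\le CB^{-1/4}$. With $\tau=\beta b/\|z\|_\Sigma\le1/B$, we obtain
$$z-bg=z-\tau\Sigma z+O(bB^{-1/4})=e^{-\tau\Sigma}z+O(bB^{-1/4}).$$
By the definition of $N$,
$$N(e^{-\tau\Sigma}z)=N(z)-\int_0^\tau\|e^{-t\Sigma}z\|_\Sigma\,dt=N(z)-\beta b+O(b/B).$$

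Thus, for large $B$, a block entered with $N\ge K'd$, where $K'=CB^2$, decreases $N$ by an amount in $[(\beta-\eta)b,(\beta+\eta)b]$. By (3), any full or partial block changes $N$ by at most $CBd$.

If $N\ge K'd$ at all block boundaries in $[j,k]$, summation gives both inequalities of the lemma. Otherwise, summing from the last boundary with $N<K'd$ gives $N(z_k)\le Kd$. Summing up to the first such boundary shows that the claimed lower bound is nonpositive. ∎

### 3.3. Where an Epoch Ends

The *reference trajectory* of a rule is the tangent trajectory from $z_0=0$, using $\operatorname{sign}0=1$ in the subgradient rule. It is a Markov chain.

**Lemma 3.** *The reference trajectory satisfies $N(z_m)/d_{\rm eff}\to\theta$ in probability. Here $\theta=\theta_p$ for the proximal rule and $\theta=1/(2\beta)$ for the subgradient rule.*

**Proof.** By Lemma 2 with $\eta=\beta/2$, w.h.p. the chain stays in a ball $\|z\|\le Cd$. We compute its drift at a point $z$ of this ball. A superscript $+$ denotes the value after one step.

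*Step 1: drift of quadratic statistics.* Let $\varphi=\operatorname{clip}$ for the proximal rule and $\varphi=\operatorname{sign}$ for the subgradient rule. Put
$$u=\frac{\|z\|_\Sigma}D,\qquad\gamma=(1-p)\frac{\mathbb E[G\varphi(uG)]}u,\qquad\nu=p+(1-p)\mathbb E\,\varphi(uG)^2,$$
with $\gamma=1$ if $u=0$. In the ball, $u\le C$, $\gamma\ge c$ and $\gamma u^2\le C$.

The function $F(u)=\nu-2\gamma u^2$ equals $p-(1-p)\mathbb E\psi(uG)$ for the proximal rule and $1-2\beta u$ for the subgradient rule. In both cases it is strictly decreasing, with $F(\theta)=0$ and $F'(\theta)<0$. Hence, in the ball,
$$(u^2-\theta^2)F(u)\le-c(u^2-\theta^2)^2. \tag{5}$$

Let $P$ be a spectral projector of $\Sigma$ and let $q=\|Pz\|^2/D^2$. Then
$$D^2(q^+-q)=-2t\langle a,Pz\rangle+t^2\|Pa\|^2 .$$
For an inlier, $t$ differs from $\varphi(\langle a,z\rangle/D)$ by at most $|\|a\|^2/D-1|$, whose $L^2$ norm is $O(d^{-1/2})$. Likewise, $\|Pa\|^2-\operatorname{tr}(P\Sigma)$ has $L^2$ norm $O(\sqrt d)$. For $z\neq0$, Gaussian regression gives
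$$\mathbb E[\langle a,Pz\rangle\mid\langle a,z\rangle]=\langle a,z\rangle\,\langle z,P\Sigma z\rangle/\|z\|_\Sigma^2 .$$
For an outlier, the term $t\langle a,Pz\rangle$ has mean zero. Therefore
$$D\,\mathbb E(q^+-q)=\nu\frac{\operatorname{tr}(P\Sigma)}D-2\gamma\frac{\langle z,P\Sigma z\rangle}{D^2}+O(d^{-1/2}),\qquad\mathbb E(q^+-q)^2\le\frac C{D^2}. \tag{6}$$

*Step 2: a Lyapunov function.* Put $\delta=d^{-1/4}$. Partition $[2,4\kappa^2]$ into $J\le C/\delta$ intervals of length at most $\delta$. Choose a point $\lambda_j$ in each. Let $P_j$ be the corresponding projectors and $q_j$ the corresponding statistics. Define
$$\pi_j=(1-\delta)\frac{\operatorname{tr}(P_j\Sigma)}D+\frac\delta J,\qquad w_j=\frac{\pi_j}{\lambda_j},\qquad x_j=\frac{q_j}{w_j},\qquad\Phi=\sum_jw_j(x_j-\theta^2)^2 .$$
The $\pi_j$ sum to one. Let $\bar x$ and $S$ be the mean and variance of $(x_j)$ under $\pi$. Then $\bar x=(1+O(\delta))u^2$, and $\Phi$ is within constant factors of $S+(\bar x-\theta^2)^2$.

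By (6),
$$D\,\mathbb E(q_j^+-q_j)=\pi_j(\nu-2\gamma x_j)+O(\delta\gamma\pi_jx_j)+e_j,\qquad|e_j|\le C(\delta\pi_j+\delta/J+d^{-1/2}).$$
Since $\pi_j\ge\delta/J$ and $J^2/(\delta d)\le C\delta$, we have
$$\sum_je_j^2/\pi_j\le C\delta,\qquad D\sum_j\mathbb E(q_j^+-q_j)^2/w_j\le C\delta .$$
The second sum is the quadratic part of $D\,\mathbb E(\Phi^+-\Phi)$. The linear part is $2\sum_j(x_j-\theta^2)D\,\mathbb E(q_j^+-q_j)$. By (5), its main term is controlled by
$$\sum_j\pi_j(x_j-\theta^2)(\nu-2\gamma x_j)=(\bar x-\theta^2)(\nu-2\gamma\bar x)-2\gamma S\le-c(\bar x-\theta^2)^2-2\gamma S+C\delta .$$
Its first error term is at most $C\delta\gamma(S+\bar x^2+\theta^2\bar x)\le C\delta\gamma S+C\delta$. Its second is at most $C\sqrt{\delta\Phi}$, by Cauchy–Schwarz. Altogether, for large $d$,
$$\mathbb E\,\Phi^+\le(1-c/D)\Phi+C\delta/D .$$

Iterate this bound for the chain killed on leaving the ball. Since $\Phi(z_0)\le C$, $m/D\to\infty$, and killing has vanishing probability, $\Phi(z_m)\to0$ in probability.

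*Step 3: the norm.* Cauchy–Schwarz gives $\sum_j|q_j-\theta^2w_j|\le C\sqrt\Phi$. On $[2,4\kappa^2]$, the functions $e^{-2t\lambda}$ and $\lambda e^{-2t\lambda}$ and their derivatives in $\lambda$ are $O(e^{-2t})$. Consequently, for $z$ in the ball and all $t\geq0$,
$$\left|\frac{\|e^{-t\Sigma}z\|_\Sigma^2}{D^2}-\theta^2\frac{\operatorname{tr}(\Sigma e^{-2t\Sigma})}D\right|\le Ce^{-2t}(\delta+\sqrt\Phi).$$
Apply $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and integrate over $t$. This gives $|N(z)-\theta d_{\rm eff}|\le CD(\delta+\sqrt\Phi)^{1/2}$, which proves the lemma. ∎

Lemma 3 relies on independence, which is lost after the first epoch. The next lemma removes that restriction.

**Lemma 4.** *Fix $\eta\in(0,\beta)$. W.h.p., every trajectory of the proximal rule with $N(z_0)\le(\beta-\eta)m$ satisfies*
$$|N(z_m)-\theta_pd_{\rm eff}|\le\eta\,d_{\rm eff}.$$

**Proof.** Let $T$ be a large fixed integer, so that $Td=o(m)$. By Lemma 2 with parameter $\eta/2$, all these trajectories lie in a ball $\|z\|\le K_1d$ at time $m-Td$. By the same lemma, every trajectory started in this ball at that time stays in a ball $\|z\|\le K_2d$. Neither $K_1$ nor $K_2$ depends on $T$.

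Consider fixed distinct points $z,z'$ in the larger ball, and one fresh step with $a=\Sigma^{1/2}\xi$, where $\xi$ is standard Gaussian. Choose a constant $\zeta>0$ such that $\zeta\|y\|_\Sigma\le D/2$ throughout that ball. The following events occur together with probability bounded below:

- the index is an inlier, and $D/2\le\|a\|^2\le2D$;
- the projection of $\xi$ onto a fixed plane containing $\Sigma^{1/2}z$ and $\Sigma^{1/2}z'$ has norm at most $\zeta$;
- the component of $\xi$ along $\Sigma^{1/2}(z-z')$ is at least $\zeta/2$.

Indeed, the last two concern a two-dimensional Gaussian, and the condition on $\|a\|$ holds w.h.p. On these events neither step is clipped, so both points are projected onto $a^\perp$. Their squared distance decreases by
$$\langle a,z-z'\rangle^2/\|a\|^2\ge\zeta^2\|z-z'\|^2/(8D).$$
So there is $\omega>0$, independent of $T$, such that with probability at least $\omega$ the squared distance shrinks by a factor $1-\omega/d$. It never increases.

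Fix $\eta'>0$, and take an $\eta'd$-net of the smaller ball with at most $(1+2K_1/\eta')^d$ points. From time $m-Td$, run each net point alongside the trajectory started at $0$. Call a step *good* for this pair if the contraction above occurs, or if one of the two current points is outside the larger ball.

Each step is good with conditional probability at least $\omega$. By Chernoff's bound, fewer than $\omega Td/2$ steps are good with probability at most $e^{-\omega Td/8}$. For large $T$, a union bound over the net shows that w.h.p. every pair has at least that many good steps. Since no trajectory leaves the larger ball, every pair then ends within distance $K_1d\,e^{-\omega^2T/4}\le\eta'd$.

By nonexpansiveness, any two trajectories from the smaller ball end within $4\eta'd$ of each other. The reference trajectory is one of them. Take $\eta'$ small and apply Lemma 3. ∎

### 3.4. Proofs of the Theorems

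Put $Z_k=\Delta(U_k)/\mu_k$, so that $\Delta(U_{k+1})/\mu_k=\rho Z_{k+1}$. Choose $c_0\le\beta/4$ so that local runs have $N(Z_0)\le\beta m/4$. By Lemma 1(ii) and induction, for small $\bar\mu$ a local run stays in the neighborhood where that lemma applies, and
$$\|U_{k+1}-U_k\|\le2C_1m\mu_k\qquad\text{for all }k. \tag{7}$$

**Proof of Theorem 1.** Take $\eta$ small in terms of $\varepsilon$ and $p$. For large $n$, Lemmas 1(i) and 4 give
$$N(Z_k)\le(\beta-2\eta)m\quad\Longrightarrow\quad|\rho N(Z_{k+1})-\theta_pd_{\rm eff}|\le2\eta\,d_{\rm eff}. \tag{8}$$
The premise holds for $k=0$.

In case (a), the conclusion of (8) implies
$$N(Z_{k+1})\le\frac{\theta_p+2\eta}{(1+\varepsilon)\theta_p}\,\beta m\le(\beta-2\eta)m .$$
Thus (8) applies at every epoch. It gives both bounds on $\operatorname{dist}(U_{k+1},\mathcal X)=\mu_k\|\rho Z_{k+1}\|$.

In case (b), (8) gives
$$N(Z_1)\ge\frac{\theta_p-2\eta}{(1-\varepsilon)\theta_p}\,\beta m\ge(\beta+4\eta)m .$$
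It also bounds $Z_1$ in terms of the data and $\rho$, so Lemma 1(i) applies to the second epoch. The lower bound in Lemma 2 yields $\rho N(Z_2)\ge2\eta m$. Hence $\operatorname{dist}(U_2,\mathcal X)\ge c\eta m\mu_1$.

By (7), all later epochs together move the iterate by at most $2C_1m\mu_1\rho/(1-\rho)$. Since $\rho\le\rho_{\rm prox}\to0$, this is less than half of that distance. The run stalls. ∎

**Proof of Theorem 2.** For (a), use Lemma 1(i) and Lemma 2 with $\eta=\beta/2$. They show that $N(Z_k)\le\beta m/4$ implies $\rho N(Z_{k+1})\le2Kd$. With $C_0=8K/\beta$, the premise is preserved, and induction gives the result.

For (b), the first step from $U^\star$ is exactly $-\mu_0a_1$. Almost surely, the reference trajectory has $\langle a_i,z_{i-1}\rangle\ne0$ for all $i\ge2$. For small $\mu_0$, the first epoch therefore uses the same signs as that trajectory, and $\rho Z_1\to z_m$ as $\mu_0\to0$.

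By Lemma 3, $\rho N(Z_1)\ge(1/(2\beta)-2\eta)d_{\rm eff}$. The proof of Theorem 1(b) now applies with $1/(2\beta)$ in place of $\theta_p$. ∎

**Proof of Theorem 3.** *(a)* Rotate so that $U_0=U^\star+\Delta(U_0)$, and let $v=\Delta(U_0)/\|\Delta(U_0)\|$. As in Lemma 1, when $\mu_0\to0$ the first search direction is $\sum_it_ia_i+o(1)$, where
$$\sum_it_i\langle a_i,v\rangle=\sum_ih_i(v)+o(1).$$
By (2) with $B$ large, $\sum_ih_i(v)\ge\beta m$. Since $\|Z_0\|\le\beta m/4$, we get $\operatorname{dist}(U_1,\mathcal X)\ge\beta m\mu_0/2$. The bound (7) holds for this method too, so the run stalls if $\rho_0$ is small.

*(b)* Fix a unit vector $v\in\mathcal H$. Split the outliers into $O_+$ and $O_-$ by the sign of $\langle a_i,v\rangle$, and put $W=\sum_{O_+}a_i$. W.h.p., $\|W\|\ge\langle W,v\rangle\ge cm$. Also $\sum_{O_-}a_i=-W+o(m)$, because the sum over all outliers has second moment $pmD$.

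Let $I$ list the inliers in their original order. By Lemma 2 with $p=0$, a pass over $I$ sends every $y$ to a point of norm $N$ equal to $(N(y)-\beta m)_++o(m)$, uniformly in $y$.

Consider the orders $(I,O_+,O_-)$, $(O_+,I,O_-)$ and $(O_-,I,O_+)$. Suppose each has a tangent trajectory that starts within distance $1$ of a common point $z$ and ends with $N\le\eta m$. If $\eta$ is a small constant, then
$$N(z)\le(\beta+2\eta)m,\qquad N(z\pm W)\ge\beta m+N(W)-2\eta m . \tag{9}$$
The triangle inequality then gives $N(z)\ge(\beta-2\eta)m$.

In any Hilbert norm, the parallelogram law gives $|z+W|+|z-W|\le2|z|+2|W|-\min\{|z|,|W|\}$. Integrating this in the definition of $N$ yields
$$N(z+W)+N(z-W)\le2N(z)+2N(W)-c\min\{\|z\|,\|W\|\}.$$
For small $\eta$, this contradicts (9). Hence, for every $z$, one of the three orders forces all such trajectories to end with $N>\eta m$.

If a reshuffled run converges to $\mathcal X$ and $\rho\le1/2$, then (7) holds eventually, so $\|Z_k\|\le4C_1m$ eventually. But whenever $k$ is large and $\|Z_k\|\le4C_1m$, Lemma 1(i) shows that one of the three orders gives $\|Z_{k+1}\|\ge c\eta m/\rho$. This exceeds $4C_1m$ if $\rho_0$ is small. That order has conditional probability $1/m!$ in each epoch, so convergence has probability zero by the conditional Borel–Cantelli lemma [5].

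*(c)* W.h.p. there are outliers $j,j'$ with $a_j\ne a_{j'}$. Subgradients are bounded near $\mathcal X$. Convergence therefore implies $\|Z_k\|\le M$ eventually, for some $M$ depending only on the data and $\rho$. Choose an integer $q\geq1$ with $M\rho^q<m\|a_j-a_{j'}\|/3$.

If $\|Z_k\|\le M$ and the next $q$ epochs sample only $j$, then as $k\to\infty$,
$$\rho^qZ_{k+q}=Z_k-m(1+\rho+\dots+\rho^{q-1})a_j+o(1).$$
The same holds for $j'$, so one of these two strings forces $\|Z_{k+q}\|>M$. Each has conditional probability $m^{-qm}$, and we conclude as in (b). ∎
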